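\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Optimal design of environments for worst-risk minimization in structural equation models with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that has been observed under $k$ separate shifts may later be exposed to a combination of them. Kennerberg and Wit proposed to minimize the worst risk over all combinations with weights of unit norm, in a structural equation model with random coefficients. This worst risk is in general not determined by the $k$ separate environments. We ask how many combined environments must be observed to determine it within a factor $t$, and which ones. For every design of environments we give a two-sided worst-risk decomposition, and show that the best possible factor is a Lov\'asz number $\vartheta$ of the design. The main result is that, for every integer $1\le t\le k$, the required number of environments differs from $k^2/(2t)$ by at most $k$. It suffices to split the shifts into $t$ groups and to combine pairs within groups. No other design saves more than $k$ environments, even with arbitrary real weights chosen adaptively. The proof extends Tur\'an's bound on the Lov\'asz number from graphs to arbitrary spaces of symmetric matrices. We also bound the factor by which the best predictor based on the design can exceed the minimal worst risk. With $p$ covariates, its square root lies between $(1+\sqrt\vartheta)/2$ and $(1+p\sqrt\vartheta)/(p+1)$, and both ends are attained. Finally, we give a consistent estimator of a predictor together with its risk guarantee.
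\end{abstract}

\section{Introduction}

A predictor is often used under conditions that did not occur while it was trained. A common reason is that perturbations are studied one at a time, whereas in practice they act together. With $k$ perturbations, even the pairwise combinations require about $k^2/2$ experiments. It is therefore useful to know what can be guaranteed about the out-of-sample risk from a smaller number of experiments, and how these should be chosen.

Several methods give such guarantees when the training environments are fixed in advance. \citet{Rot} introduced anchor regression, whose objective is the worst risk over a set of additive shifts in a linear structural equation model (SEM). \citet{KaW} obtained a worst-risk decomposition from one observational and one shifted environment. \citet{Shen} proposed DRIG, which protects against shifts whose second moment is dominated by a multiple of an average of the observed second moments. \citet{KW23} allowed the coefficients of the SEM to be random, and considered all shifts dominated by a multiple of some combination $\sum_iw_iA_i$, $\|w\|=1$, of the observed shifts themselves. The associated estimation problem is developed further in \citet{KW24}. Closest in spirit to our question is the work of \citet{Kos}, who studied a worst risk that is only partially identified. In their linear model the environments are given, and identification fails because test shifts leave the span of the training shifts.

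The mathematical problem that arises below is to bound the largest eigenvalue of every positive semidefinite $k\times k$ matrix, within a factor $t$, from $N$ linear measurements. When the measurements are matrix entries they form a graph, and the theorem of \citet{Tur} provides a large unobserved principal submatrix. \citet{Bha} used this argument for deterministic eigenvalue approximation. It is not available for general measurements. \citet{DSW} extended the number of \citet{Lov} from graphs to spaces of matrices, and \citet{Wea} studied Tur\'an's problem for such spaces. The anticliques that he considers can already be excluded with $k$ dimensions, so they do not give a quadratic lower bound. The rank bound of \citet{Bar} and \citet{Pat} gives $N\ge k^2/(2t^2)$, which falls short of the graph case by a factor $t$. Randomized measurements, which are allowed to fail with some probability, pose a different problem; see \citet{LW} and \citet{NSW}.

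The sieve of \citet{KW23} has a feature that appears to have gone unnoticed. Since it combines the shifts, and not their second moments, its worst risk involves interactions that no single environment reveals. With random coefficients this happens even if the shifts are known constants. Our aim is to find how many environments it takes to control these interactions. In section~\ref{sec:model} we describe the model and its worst risk. In section~\ref{sec:design} we find the exact accuracy of every design and prove the main result, that $k^2/(2t)+O(k)$ environments are necessary and sufficient for accuracy $t$. In section~\ref{sec:est} we determine how well the worst risk can be minimized from a given design, and we give an estimator. As a by-product, every operator system $S$ of $k\times k$ matrices has Duan--Severini--Winter number $\vartheta(S)\ge k^2/(\dim S+k)$, which to our knowledge is new.

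\section{Structural equation model with combined shifts}\label{sec:model}

We use the model of \citet{KW23}, with $p\ge1$ covariates. Let $B$ be a random $(p+1)\times(p+1)$ matrix for which $T=(I-B)^{-1}$ exists a.s. The noise $\epsilon$ and the shifts $A_1,\dots,A_k$ are random vectors in $\R^{p+1}$ with $\E[\epsilon A_i^T\mid B]=0$. We assume that $\epsilon$, $A_i$, $T\epsilon$ and $TA_i$ are square integrable. A \emph{model} is any joint law of $(B,\epsilon,A_1,\dots,A_k)$ with these properties. For $w\in\R^k$ put $A_w=\sum_iw_iA_i$. Environment $w$ is the solution of
\begin{equation}\label{SEM}
\begin{bmatrix}Y^w\\X^w\end{bmatrix}=B\begin{bmatrix}Y^w\\X^w\end{bmatrix}+\epsilon+A_w ,
\end{equation}
and its risk is $R_w(\beta)=\E[(Y^w-\beta^TX^w)^2]$, $\beta\in\R^p$. The observational environment is $w=0$, and we write $R_O$ for its risk. Nothing below changes if each environment has its own noise, provided that it has the same joint law with $B$ and is conditionally orthogonal to the shift.

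\subsection{The worst out-of-sample risk}

Fix $\gamma>0$ and let $\W$ be the Euclidean unit sphere of $\R^k$. The out-of-sample set $C^\gamma$ consists of the square integrable shifts $A$, possibly on an extension of the probability space, such that $\E[\epsilon A^T\mid B]=0$ and, for some $w\in\W$,
$$\E[AA^T\mid B]\preccurlyeq\gamma\,\E[A_wA_w^T\mid B]\quad\text{a.s.}$$
Let $R_A$ be the risk when $A$ replaces $A_w$ in \eqref{SEM}. The \emph{worst risk} is $f_\gamma(\beta)=\sup_{A\in C^\gamma}R_A(\beta)$. With the row vector $v=(1,-\beta^T)T$, define the positive semidefinite matrix
$$K(\beta)=\big(\E[(vA_i)(vA_j)]\big)_{1\le i,j\le k}.$$

\begin{prop}\label{prop:risk}
In every model,
\begin{equation}\label{worst}
R_w(\beta)=R_O(\beta)+w^TK(\beta)w,\qquad f_\gamma(\beta)=R_O(\beta)+\gamma\lmax(K(\beta)).
\end{equation}
Moreover $\sqrt{f_\gamma(\beta)}=\nu(1,-\beta)$ for a seminorm $\nu$ on $\R^{p+1}$. In particular $\sqrt{f_\gamma}$ is convex and attains its minimum.
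\end{prop}

\begin{proof}
The residual under a shift $A$ is $v\epsilon+vA$, and $v$ is $\sigma(B)$-measurable. If $A\in C^\gamma$ with weight vector $w$, then
$$\E[(vA)^2]=\E\big[v\,\E[AA^T\mid B]\,v^T\big]\le\gamma\,w^TK(\beta)w,$$
with equality for $A=\sqrt\gamma A_w$. For such $A$, and also for $A=A_w$, the product $(v\epsilon)(vA)$ is therefore integrable, and its conditional mean given $B$ is zero. This gives the first identity, and maximizing over $w\in\W$ gives the second. For the last claim take $\nu(b)=\max_{w\in\W}\|b^TT(\epsilon+\sqrt\gamma A_w)\|_{L^2}$. A seminorm in finite dimension attains its minimum on any affine subspace, as one sees by passing to the quotient by its kernel.
\end{proof}

Let $e_1,\dots,e_k$ be the standard basis. When $K(\beta)$ is diagonal, \eqref{worst} becomes
\begin{equation}\label{maxrisk}
(1-\gamma)R_O(\beta)+\gamma\max_iR_{e_i}(\beta).
\end{equation}
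This is the decomposition in Proposition 2 of \citet{KW23}, where our $\gamma$ is written $1+\tau$. The proof given there omits the off-diagonal entries of $K(\beta)$, so it needs an additional hypothesis, such as $\E[A_iA_j^T\mid B]=0$ for $i\ne j$. For example, if all shifts are equal then $\lmax(K)=k\max_iK_{ii}$. We make no such hypothesis.

\subsection{Designs of environments}

A \emph{design} is a set $\D=\{d_1,\dots,d_N\}\subset\W$ that spans $\R^k$. The \emph{observed laws} are the separate laws of $(Y^w,X^w)$ for $w\in\D\cup\{0\}$. The observational environment is not counted in $N$. We define
\begin{equation}\label{theta}
\vartheta(\D)=\max\{\lmax(Q):\ Q\succcurlyeq0,\ d^TQd=1\text{ for all }d\in\D\}.
\end{equation}
The feasible set contains $I$, and it is compact because $\D$ spans. This is the real version of the quantity $\vartheta(S)$ of \citet{DSW}, for the space $S_\D=\operatorname{span}\{dd^T:d\in\D\}$.

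\begin{prop}\label{prop:examples}
Two families of designs.
\begin{itemize}
\item[1)] For a graph $G$ on $\{1,\dots,k\}$, let $\D_G$ consist of $e_1,\dots,e_k$ and of $(e_i+e_j)/\sqrt2$ for each edge $ij$. Then $\vartheta(\D_G)$ is the Lov\'asz number of $G$.
\item[2)] For an integer $1\le t\le k$, the \emph{block design} $\D_t$ is $\D_G$ for a disjoint union $G$ of $t$ cliques, called blocks, whose sizes differ by at most one. It satisfies $\vartheta(\D_t)=t$ and $|\D_t|=\sum_{i\ge0}(k-it)_+$.
\end{itemize}
\end{prop}

\begin{proof}
In 1), the feasible matrices are the Gram matrices of unit vectors $x_1,\dots,x_k$ that are orthogonal along edges. The largest eigenvalue of such a matrix is $\max_{\|y\|=1}\sum_i(y^Tx_i)^2$. The maximum of this expression over all such systems is the Lov\'asz number, by Theorem 5 of \citet{Lov}.

In 2), a feasible $Q$ has identity matrices as its diagonal blocks. Splitting $w\in\W$ into its parts $w^{(b)}$ on the blocks gives $\|Q^{1/2}w\|\le\sum_b\|w^{(b)}\|\le\sqrt t$. For equality, choose one index in each block, let the corresponding $x_i$ coincide, and take all other pairs orthogonal. Finally, if the block sizes are $k_b$, then
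$$|\D_t|=\sum_b\frac{k_b(k_b+1)}2=\sum_{i\ge0}\sum_b(k_b-i)_+=\sum_{i\ge0}(k-it)_+ ,$$
because for fixed $i$ no two of the numbers $k_b-i$ have strictly opposite signs.
\end{proof}

The setting of \citet{KW23} is the design $\D_k=\{e_1,\dots,e_k\}$. At the other extreme, $\D_1$ contains all pairs.

\section{The optimal design}\label{sec:design}

We say that a design has \emph{accuracy} $t$ if there is a function $U(\beta)$, depending only on the observed laws, such that $f_\gamma\le U\le tf_\gamma$ in every model. Thus $U$ is a valid risk guarantee that is conservative by at most a factor $t$. Let
$$\mathcal A=\Big\{c\in\R^N:\ \sum_lc_l=1,\ \sum_lc_ld_ld_l^T\succcurlyeq0\Big\}$$
and
$$L_\gamma(\beta)=(1-\gamma)R_O(\beta)+\gamma\max_{c\in\mathcal A}\sum_{l=1}^Nc_lR_{d_l}(\beta).$$
The weights $c_l$ may be negative. For $\D_k$ the set $\mathcal A$ is the simplex, and $L_\gamma$ is \eqref{maxrisk}. The next proposition shows that $L_\gamma$ is always a lower bound for the worst risk, and that it becomes an upper bound when $\gamma$ is multiplied by $\vartheta$.

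\begin{prop}\label{prop:decomp}
Let $\vartheta=\vartheta(\D)$. In every model,
\begin{equation}\label{sandwich}
L_\gamma\le f_\gamma\le L_{\vartheta\gamma}\le\vartheta L_\gamma .
\end{equation}
The design $\D$ has accuracy $t$ if and only if $\vartheta\le t$.
\end{prop}

\begin{proof}
Fix $\beta$ and write $K=K(\beta)$. By \eqref{worst}, $L_\gamma=R_O+\gamma\ell$, where
$$\ell=\max\{\tr(MK):\ M\in S_\D,\ M\succcurlyeq0,\ \tr M=1\}.$$
Clearly $0\le\ell\le\lmax(K)$. Let $w$ be a leading unit eigenvector of $K$, and maximize $w^TQw$ over the feasible set of \eqref{theta}. This semidefinite program has value at most $\vartheta$ and has the positive definite feasible point $I$. Its dual therefore attains the same value \citep{VB}. That is, there is $M=\sum_ly_ld_ld_l^T$ with $M\succcurlyeq ww^T$ and $\tr M=\sum_ly_l\le\vartheta$. Hence $\lmax(K)\le\tr(MK)\le\vartheta\ell$. Together with $R_O\ge0$ this proves \eqref{sandwich}, so $U=L_{\vartheta\gamma}$ gives accuracy $\vartheta$.

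Conversely, for a feasible $Q$ consider the model
\begin{equation}\label{modelQ}
B=0,\qquad\epsilon=0,\qquad A_i=(\xi_i,0,\dots,0)^T,\qquad\xi\sim\mathcal N(0,Q).
\end{equation}
For every $d\in\D$ we have $X^d=0$ and $Y^d\sim\mathcal N(0,1)$, so the observed laws do not depend on $Q$. On the other hand $f_\gamma\equiv\gamma\lmax(Q)$. Comparing a maximizer in \eqref{theta} with $Q=I$ gives $\gamma\vartheta\le U\le t\gamma$.
\end{proof}

The same argument explains why designs are required to span. If $u\ne0$ were orthogonal to $\D$, then $Q=I+cuu^T$ would be feasible for all $c>0$, and no finite accuracy would be possible.

The shifts in \eqref{modelQ} are random, but random coefficients alone have the same effect. Take $p=k$, $\epsilon=0$ and the known constant shifts $A_i=(0,e_i^T)^T$. Let the only non-zero row of $B$ be the first one, $(0,\xi^T)$, with $\xi\sim\mathcal N(0,Q)$. Then $X^d=d$ and $Y^d=\xi^Td\sim\mathcal N(0,1)$ for every feasible $Q$, while $K(\beta)=Q+\beta\beta^T$ and $\min f_\gamma=f_\gamma(0)=\gamma\lmax(Q)$. In contrast, if both $B$ and the shifts are constant, then the means of the environments $0,e_1,\dots,e_k$ determine each $TA_i$, and hence $f_\gamma$.

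We can now state the main result. Let $N(k,t)$ be the smallest size of a design with accuracy $t$. By Proposition~\ref{prop:decomp} it depends on neither $p$ nor $\gamma$.

\begin{thm}\label{thm:main}
Every design with $N$ environments satisfies
$$\vartheta(\D)\ge\frac{k^2}{2N+k}.$$
For every integer $1\le t\le k$,
\begin{equation}\label{main}
\sum_{i\ge1}(k-it)_+\ \le\ N(k,t)\ \le\ \sum_{i\ge0}(k-it)_+=|\D_t| .
\end{equation}
In particular, the block design exceeds the optimal size by at most $k$, and $|N(k,t)-k^2/(2t)|\le k$. The lower bound in \eqref{main} also holds for procedures that choose each new environment as a function of the laws observed so far.
\end{thm}

For instance, with $k=100$ shifts the design with all pairs has $5050$ environments. The block design reaches accuracy $5$ with $1050$ environments, and no design does so with fewer than $950$. For comparison, suppose that $I\in S_\D$. The bound of \citet{Bar} and \citet{Pat} gives a feasible $Q$ of trace $k$ and rank $r$, with $r(r+1)/2\le N$. Accuracy $t$ forces $r\ge k/t$, which gives only $N\ge210$ in this example.

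\begin{proof}[Outline of the proof (details in Appendix~\ref{app:main})]
We look for a feasible matrix of the form $Q=Z+\sum_{i=1}^mg_ig_i^T$, with $Z\succcurlyeq0$, that maximizes $\sum_ii\|g_i\|^2$. The Lagrange multiplier of this problem is a matrix $M\succcurlyeq0$, and the optimal value is $\tr M$. The second variation has the eigenvalues $i-\mu_j$, where the $\mu_j$ are the eigenvalues of $M$. At least $mk-\tr M$ of these are positive. At a maximum under $N$ constraints, at most $N$ can be positive. Hence $\sum_ii\|g_i\|^2\ge mk-N$, and the lower bound follows from $\|g_i\|^2\le\vartheta$. Since multipliers need not exist, the full proof replaces the constraints by a penalty.
\end{proof}

\section{Estimation of the worst-risk minimizer}\label{sec:est}

\subsection{The best achievable predictor}

One might hope to find a good predictor without knowing the value of its worst risk. Let $\rho_p(\D)$ be the infimum of the numbers $\rho$ for which some rule, mapping the observed laws to a vector $\beta\in\R^p$, satisfies $f_\gamma(\beta)\le\rho\min f_\gamma$ in every model. The next theorem shows that this improves on $\vartheta$ by less than a factor four.

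\begin{thm}\label{thm:pred}
For every design, with $\vartheta=\vartheta(\D)$,
\begin{equation}\label{rho}
\left(\frac{1+\sqrt\vartheta}{2}\right)^2\le\rho_p(\D)\le\left(\frac{1+p\sqrt\vartheta}{p+1}\right)^2 .
\end{equation}
The upper bound is attained by $\D_t$ whenever $k\ge(p+1)t$. The lower bound is attained by $\D_k$ for every $p$. For that design, an optimal rule is to minimize the pooled risk
\begin{equation}\label{pooled}
\bar R(\beta)=(1-\gamma)R_O(\beta)+\frac\gamma k\sum_{i=1}^kR_{e_i}(\beta).
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:pred}. For one covariate, \eqref{rho} gives $\rho_1(\D)$ exactly for every design. For any $p$, a design with $\rho_p\le t$ has $\vartheta\le4t$, and so at least $k^2/(8t)-k/2$ environments.

The function \eqref{pooled} is the DRIG objective of \citet{Shen} with equal weights on the shifted environments. In the setting of \citet{KW23} it thus achieves the optimal factor $(1+\sqrt k)^2/4$. Minimizing \eqref{maxrisk} achieves the factor $k$, by \eqref{sandwich}, and no smaller one. To see this, let $k\ge2$, $p=1$, $B=0$, $\epsilon=0$, $A_1=(1,-\delta)^T$ with $\delta>0$, and $A_2=\dots=A_k=(1,1)^T$. Then \eqref{maxrisk} equals $\gamma\max\{(1+\delta\beta)^2,(1-\beta)^2\}$, whose only minimizer is $\beta=0$. However, $f_\gamma(0)=\gamma k$ and $f_\gamma(1)=\gamma(1+\delta)^2$.

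\subsection{A consistent estimator with a risk guarantee}

The rule behind the upper bound in \eqref{rho} is not explicit. In practice one can minimize $L_{\vartheta\gamma}$, which also supplies a guarantee. Suppose that we have an i.i.d.\ sample from each environment in $\D\cup\{0\}$, and let $n$ be the smallest sample size. Let $\hat L$ be $L_{\vartheta\gamma}$ with each risk replaced by the empirical mean squared error. We assume that the matrices $d_ld_l^T$ are linearly independent. This can be arranged by discarding environments, without changing $S_\D$.

\begin{prop}\label{prop:cons}
Suppose that $G=\E[X^0(X^0)^T]$ is positive definite. Then $L_{\vartheta\gamma}$ has a unique minimizer $\beta^*$, and
$$f_\gamma(\beta^*)\le L_{\vartheta\gamma}(\beta^*)\le\vartheta\min f_\gamma .$$
Almost surely, $\hat L$ has a unique minimizer $\hat\beta$ for all large $n$, and $\hat\beta\to\beta^*$ and $\hat L(\hat\beta)\to L_{\vartheta\gamma}(\beta^*)$.
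\end{prop}

\begin{proof}
By linear independence, $\mathcal A$ is compact. The function $L_{\vartheta\gamma}$ is the maximum over $c\in\mathcal A$ of the quadratics $R_O(\beta)+\vartheta\gamma\tr(M_cK(\beta))$, where $M_c=\sum_lc_ld_ld_l^T\succcurlyeq0$. The second term is a non-negative quadratic, so each Hessian dominates $2G$. Thus $L_{\vartheta\gamma}$ is strongly convex, and the displayed inequalities follow from \eqref{sandwich}.

By the strong law of large numbers, the coefficients of the empirical quadratics converge a.s., uniformly in $c$. Hence $\hat L$ is eventually strongly convex, and it converges to $L_{\vartheta\gamma}$ uniformly on compact sets. For any $\delta>0$, its values on the sphere $\|\beta-\beta^*\|=\delta$ eventually exceed $\hat L(\beta^*)$. By convexity $\hat\beta$ then lies inside this sphere. Both limits follow.
\end{proof}

For the block design, $S_\D$ is the space of block diagonal symmetric matrices. The number $\ell$ in the proof of Proposition~\ref{prop:decomp} is then the largest eigenvalue among the diagonal blocks of $K(\beta)$, which leads to the following procedure.

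\begin{algorithm}
Worst-risk minimization with accuracy $t$.
\begin{itemize}
\item Split the shifts into $t$ blocks of nearly equal size. Sample the observational environment, each $e_i$, and each $d_{ij}=(e_i+e_j)/\sqrt2$ with $i\ne j$ in the same block.
\item For each block $b$, form the matrix $\hat K_b(\beta)$ with diagonal entries $\hat R_{e_i}-\hat R_O$ and off-diagonal entries $\hat R_{d_{ij}}-(\hat R_{e_i}+\hat R_{e_j})/2$.
\item Return the minimizer and the minimum of $\hat R_O(\beta)+t\gamma\max_b\lmax(\hat K_b(\beta))$.
\end{itemize}
\end{algorithm}

\section{Conclusions}

We studied how many environments are needed to control the worst risk over combinations of $k$ shifts in a SEM with random coefficients. The accuracy of a design is exactly its Lov\'asz number. The same number determines, within a factor four, how closely the minimal worst risk can be approached. Accuracy $t$ takes $k^2/(2t)+O(k)$ environments, and combinations of two shifts at a time are enough to reach this bound. If no combinations are observed, pooling the risks is optimal in the sense of Theorem~\ref{thm:pred}. We have not closed the additive gap of $k$ in \eqref{main}, which matters when $t$ is of order $k$. We have also not determined the leading constant of $N(k,t)$ for fixed non-integer $t$, or that of the corresponding problem for $\rho_p$ when $p\ge2$.

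\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We first prove two lemmas on general spaces of matrices. Equip the real symmetric $k\times k$ matrices with the inner product $\langle M,Q\rangle=\tr(MQ)$ and the corresponding norm $\|\cdot\|_F$. Let $S$ be a subspace of dimension at most $N$ that contains a positive definite matrix. Let $P$ be the orthogonal projection onto $S$, and put
$$\vartheta(S)=\max\{\lmax(Q):\ Q\succcurlyeq0,\ P(Q-I)=0\}.$$

The factorization used below is that of \citet{BM}, and dimension counts at second-order critical points are familiar from its analysis \citep{BVB}. The ingredient that gives the sharp constant is the choice of the weights $1,\dots,m$. It imitates the classical fact that the colours in a greedy colouring of a graph sum to at most the number of vertices plus the number of edges.

\begin{lemma}\label{lem:key}
For every integer $m\ge1$ there are $g_1,\dots,g_m\in\R^k$ and $Z\succcurlyeq0$ such that $Q=Z+\sum_ig_ig_i^T$ satisfies $P(Q-I)=0$ and
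\begin{equation}\label{key}
\sum_{i=1}^mi\|g_i\|^2\ge mk-N .
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1: A penalized problem.}
For $\eta\ge1$, $g=(g_1,\dots,g_m)$ and $Z\succcurlyeq0$, put
$$\Phi_\eta(g,Z)=\sum_{i=1}^mi\|g_i\|^2-\frac\eta2\|P(Q-I)\|_F^2,\qquad Q=Z+\sum_{i=1}^mg_ig_i^T .$$
Choose a positive definite $M_0\in S$ with $\|M_0\|_F=1$, and let $a>0$ be its smallest eigenvalue. Then $\|PQ\|_F\ge\langle M_0,Q\rangle\ge a\tr Q$. On the set $\{\Phi_\eta\ge0\}$, which contains $(0,I)$, we therefore have
$$\tfrac12\big(a\tr Q-\sqrt k\big)_+^2\le\tfrac\eta2\|P(Q-I)\|_F^2\le m\tr Q .$$
It follows that on this set $\tr Q=\tr Z+\sum_i\|g_i\|^2\le c$, for a constant $c$ that does not depend on $\eta$. The set is thus compact, and $\Phi_\eta$ has a global maximizer $(g,Z)$. It satisfies
\begin{equation}\label{bounded}
\tr Q\le c,\qquad\|P(Q-I)\|_F^2\le2mc/\eta .
\end{equation}

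\textit{Step 2: First-order conditions.}
Let $M=\eta P(Q-I)\in S$. If $Q$ is replaced by $Q+H$, the penalty increases by exactly
\begin{equation}\label{increment}
\langle M,H\rangle+\tfrac\eta2\|PH\|_F^2 .
\end{equation}
Replacing $Z$ by $Z+\delta xx^T$ and letting $\delta\downarrow0$ shows that $M\succcurlyeq0$. Replacing $Z$ by $(1+\delta)Z$, with small $\delta$ of either sign, shows that $\langle M,Z\rangle=0$. Varying $g_i$ gives $Mg_i=ig_i$. Consequently
\begin{equation}\label{first}
\sum_{i=1}^mi\|g_i\|^2=\langle M,Q\rangle=\tr M+\eta\|P(Q-I)\|_F^2\ge\tr M .
\end{equation}

\textit{Step 3: The second-order condition.}
The subspace
$$V=\Big\{h\in(\R^k)^m:\ P\Big(\sum_i(g_ih_i^T+h_ig_i^T)\Big)=0\Big\}$$
has codimension at most $N$. For $h\in V$, \eqref{increment} and $Mg_i=ig_i$ give
$$\Phi_\eta(g+\delta h,Z)-\Phi_\eta(g,Z)=\delta^2\sum_{i=1}^mh_i^T(iI-M)h_i-\frac{\eta\delta^4}2\Big\|P\Big(\sum_ih_ih_i^T\Big)\Big\|_F^2 .$$
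Hence the quadratic form $q(h)=\sum_ih_i^T(iI-M)h_i$ is non-positive on $V$. As a form on $(\R^k)^m$, it therefore has at most $N$ positive eigenvalues.

Let $\mu_1,\dots,\mu_k\ge0$ be the eigenvalues of $M$. The eigenvalues of $q$ are the $mk$ numbers $i-\mu_j$. For fixed $j$, at most $\mu_j$ of the integers $i=1,\dots,m$ satisfy $i\le\mu_j$. So at least $m-\mu_j$ of the numbers $i-\mu_j$ are positive. Summing over $j$ gives $N\ge mk-\tr M$. Together with \eqref{first}, this proves \eqref{key} for the maximizer of $\Phi_\eta$.

\textit{Step 4: Removing the penalty.}
By \eqref{bounded}, the maximizers converge along some sequence $\eta\to\infty$, and the limit satisfies $P(Q-I)=0$. The conditions $Z\succcurlyeq0$ and \eqref{key} are preserved in the limit.
\end{proof}

\begin{lemma}\label{lem:turan}
With $\vartheta=\vartheta(S)$,
$$N\ge\sum_{i\ge1}(k-i\vartheta)_+\ge\frac{k^2}{2\vartheta}-\frac k2 .$$
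\end{lemma}

\begin{proof}
In Lemma~\ref{lem:key} we have $g_ig_i^T\preccurlyeq Q$, and hence $\|g_i\|^2\le\vartheta$. So $N\ge\sum_{i=1}^m(k-i\vartheta)$ for every $m\ge1$, and trivially for $m=0$. Taking $m=\lfloor k/\vartheta\rfloor$ gives the first inequality. The function $\phi(x)=(k-x\vartheta)_+$ is convex, so the trapezoidal rule overestimates its integral:
$$\frac k2+\sum_{i\ge1}\phi(i)\ge\int_0^\infty\phi(x)\,dx=\frac{k^2}{2\vartheta}.\qedhere$$
\end{proof}

Both proofs also apply to a real-linear space of Hermitian matrices, with $g_i\in\mathbb C^k$ and adjoints in place of transposes. Each $i-\mu_j$ is then a double eigenvalue of the real form $q$, so $N$ may be replaced by $N/2$. An operator system is a complex subspace of matrices that contains $I$ and is closed under adjoints. Its dimension equals the real dimension of its Hermitian part. We obtain $\dim S\ge k^2/\vartheta(S)-k$, as announced in the introduction. The block diagonal matrices with $t$ equal blocks have dimension $k^2/t$ and $\vartheta=t$, so this bound is also sharp up to the additive term $k$.

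\begin{proof}[Proof of Theorem \ref{thm:main}]
The space $S_\D$ has dimension at most $N$ and contains the positive definite matrix $\sum_ld_ld_l^T$. Also $\vartheta(S_\D)=\vartheta(\D)$. Lemma~\ref{lem:turan} therefore gives $\vartheta(\D)\ge k^2/(2N+k)$.

If $\D$ has accuracy $t$, then $\vartheta(\D)\le t$ by Proposition~\ref{prop:decomp}. Lemma~\ref{lem:turan} then gives the lower bound in \eqref{main}, as well as $N\ge k^2/(2t)-k/2$. The upper bound follows from Propositions~\ref{prop:examples} and~\ref{prop:decomp}, and it is at most $k+\int_0^\infty(k-xt)_+\,dx=k+k^2/(2t)$.

Finally, consider an adaptive procedure whose output satisfies $f_\gamma\le U\le tf_\gamma$ in every model. Run it in the model \eqref{modelQ} with $Q=I$, and let $\D$ be the set of environments that it selects. Let $Q$ be any feasible matrix for $\D$. By induction over the steps, in the model \eqref{modelQ} with this $Q$ the procedure sees the same laws, makes the same choices and returns the same $U$. Hence $\lmax(Q)\le t$. So $\D$ spans and $\vartheta(\D)\le t$, and the lower bound applies to $\D$.
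\end{proof}

\section{Proof of Theorem \ref{thm:pred}}\label{app:pred}

Throughout, $s=\sqrt\vartheta$ and $\kappa=(1+ps)/(p+1)$. We drop the subscript $\gamma$ from $f_\gamma$.

\subsection*{Part 1: The lower bound}

Let $Q$ attain the maximum in \eqref{theta}, and put $F=(Q^{1/2}+I)/2$ and $H=(Q^{1/2}-I)/2$. Consider the two models with $B=0$, $\epsilon=0$ and
$$A_i^\pm=\big((F\xi)_i,\ \pm(H\xi)_i,\ 0,\dots,0\big)^T,\qquad\xi\sim\mathcal N(0,I).$$
In an environment $d\in\D$, the target and the first covariate are jointly Gaussian and centred. Their variances do not depend on the sign, and their covariance is $\pm d^TFHd=\pm d^T(Q-I)d/4=0$. The two models thus have the same observed laws.

Their worst risks are $f^\pm(\beta)=\gamma\lmax\big((F\mp\beta_1H)^2\big)$. Since $F-H=I$, taking $\beta_1=\pm1$ shows that $\min f^\pm\le\gamma$. Evaluating on a leading eigenvector of $Q$ gives, for every $\beta$,
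$$\frac{f^+(\beta)+f^-(\beta)}2\ge\gamma\left(\frac{s+1}2\right)^2+\gamma\beta_1^2\left(\frac{s-1}2\right)^2 .$$
Any rule returns the same $\beta$ in both models. In one of them it therefore loses a factor of at least $(s+1)^2/4$.

\subsection*{Part 2: The upper bound}

We use Helly's theorem: a family of compact convex subsets of $\R^p$ has a common point if every $p+1$ of them do. The argument is a weighted form of a standard proof of the inequality of \citet{Boh} between radius and diameter.

Fix the observed laws, and let $\mathcal F$ be the family of worst risks of all models that produce them. These models share the function $L_\gamma$, so \eqref{sandwich} gives
\begin{equation}\label{compare}
\sqrt f\le s\sqrt{f'}\qquad\text{for all }f,f'\in\mathcal F .
\end{equation}
If $s=1$ there is nothing to prove, so let $s>1$. By homogeneity and continuity, \eqref{compare} extends to the seminorms of Proposition~\ref{prop:risk}. The subspace $E=\{\beta:\nu(0,-\beta)=0\}$ is therefore the same for all $f\in\mathcal F$. Each $f$ is invariant under translation by $E$ and has compact sublevel sets in $E^\perp$. We need a common point of the compact convex sets
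$$\big\{\beta\in E^\perp:\ \sqrt{f(\beta)}\le\kappa\min\sqrt f\big\},\qquad f\in\mathcal F .$$

Take $f_0,\dots,f_p\in\mathcal F$, with minimizers $u_j\in E^\perp$, and let $a_j=\sqrt{f_j(u_j)}$. If some $a_j=0$, then $u_j$ lies in all the sets by \eqref{compare}. Otherwise, by continuity, there is $x>0$ such that the numbers
$$\pi_j=\frac{(sx/a_j-\kappa)_+}{s-1},\qquad0\le j\le p,$$
sum to one. If $\pi_j>0$ then $a_j=sx/(\kappa+(s-1)\pi_j)$. The map $\pi\mapsto\pi/(\kappa+(s-1)\pi)$ is concave on $[0,1]$, so Jensen's inequality gives
$$\sum_j\pi_ja_j=sx\sum_j\frac{\pi_j}{\kappa+(s-1)\pi_j}\le\frac{sx}{\kappa+(s-1)/(p+1)}=x .$$
Let $\beta=\sum_j\pi_ju_j$. By convexity and \eqref{compare}, for each $i$,
$$\sqrt{f_i(\beta)}\le\pi_ia_i+s\sum_{j\ne i}\pi_ja_j\le sx-(s-1)\pi_ia_i\le\kappa a_i ,$$
where the last step uses the definition of $\pi_i$. So any $p+1$ of the sets intersect, and hence all of them do. The rule that returns the point of smallest norm in the intersection achieves the factor $\kappa^2$.

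\subsection*{Part 3: The block design attains the upper bound}

Here $s=\sqrt t$, and every block has at least $p+1$ elements. Choose disjoint sets $J_0,\dots,J_p$, each containing exactly one index from every block. Put $\alpha_r(\beta)=\beta_r$ for $1\le r\le p$ and $\alpha_0(\beta)=1-\sum_{r\ge1}\beta_r$. Let $b_r\in\R^{p+1}$ be the vector with $(1,-\beta^T)b_r=\alpha_r(\beta)$ for all $\beta$.

For $0\le j\le p$ we define model $j$ as follows. Take $B=0$, $\epsilon=0$, $A_i=\xi_ib_r$ for $i\in J_r$, and $A_i=0$ for all remaining $i$. The $\xi_i$ are standard normal. Those with $i\in J_j$ are equal to each other, and apart from this they are independent. Within a block the $\xi_i$ are independent in every model, so the observed laws do not depend on $j$.

In model $j$, the matrix $K(\beta)$ is the direct sum of $\alpha_j^2\mathbf 1\mathbf 1^T$ on $J_j$, of $\alpha_r^2I$ on $J_r$ for $r\ne j$, and of a zero matrix. Hence
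$$\sqrt{f_j(\beta)/\gamma}=\max\Big\{s|\alpha_j|,\ \max_{r\ne j}|\alpha_r|\Big\}.$$
The choice $\alpha_j=1/(1+ps)$ and $\alpha_r=s/(1+ps)$ for $r\ne j$ gives the value $s/(1+ps)$. On the other hand, for every $\beta$ there is a $j$ with $\alpha_j(\beta)\ge1/(p+1)$, and in that model the value is at least $s/(p+1)$. The ratio of these two numbers is $\kappa$.

\subsection*{Part 4: Pooling attains the lower bound}

For $\D_k$ we have $\vartheta=k$. By \eqref{worst}, $\bar R=R_O+(\gamma/k)\tr K$, and therefore $\bar R\le f\le k\bar R$. Being a non-negative quadratic, $\bar R$ has a minimizer $\bar\beta$ and is symmetric about it. Let $u$ minimize $f$, and let $u'=2\bar\beta-u$. Then
$$f(u')\le k\bar R(u')=k\bar R(u)\le kf(u).$$
Since $\sqrt f$ is convex and $\bar\beta=(u+u')/2$, we conclude that
$$\sqrt{f(\bar\beta)}\le\frac{\sqrt{f(u)}+\sqrt{f(u')}}2\le\frac{1+\sqrt k}2\,\min\sqrt f .$$
This completes the proof. \qed

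\end{document}
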